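# Certifying real perturbations with approximately correct perturbation sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturbation sets can be learned from data, but a certificate in the latent space of a generator need not protect a classifier against the real perturbations being modeled. We determine, up to constants, how much Gaussian noise is needed to close this gap. The real threat model may be any ball in an unknown pseudometric. We assume that the learned sets are within Hausdorff distance $\delta$ of the real ones, at both the clean and the perturbed input, up to a specified multiple of the attack radius. We assume nothing about how the generator composes or weights its outputs. For learned sets of diameter $D$ and metric entropy $K$, smoothing with a capacity-achieving prior gives a sound certificate with pixel noise of order

$$\min\{\sqrt{\delta D},\ \delta\sqrt K\}$$

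in every dimension. We prove a matching lower bound for every rule that consults the generator only at the observed input, picks a point near the learned set, and adds Gaussian noise. We do not know how to sample the optimal rule efficiently in general. When the real perturbations form equivalence classes and the generator is Lipschitz in its latent variable, we give an algorithm that uses doubly logarithmically many projections onto the learned set. It needs noise $O(\delta K^{3/2})$, or $O(\delta\sqrt K)$ for convex sets, where $K$ is now the latent dimension times a logarithm.

## 1 Introduction

Many of the changes that a classifier should ignore, such as those caused by lighting or weather, have no convenient formula. Wong & Kolter (2021) proposed learning them from pairs of examples. They train a conditional generator $g(z,x)$, take the image of a latent ball as the perturbation set of $x$, and apply adversarial training and randomized smoothing in the latent space. Their theory shows that a well-trained conditional variational autoencoder (CVAE) yields a set which approximately contains the real perturbations.

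Two obstacles separate this from a guarantee about the real world. First, latent smoothing controls the vote over $g(z+u,x)$ for small shifts $u$. A classifier that receives a perturbed image $x'$ never sees $x$, and votes over $g(z,x')$ instead. Nothing in training forces these votes to agree. Second, a real perturbation is only close to a generated one. Even when the learned sets at $x$ and $x'$ nearly coincide, the generator may parameterize them differently and put its probability in different places. Smoothing in pixel space avoids both obstacles, but needs noise as large as the perturbation itself. This leaves a basic question:

> *How much certified robustness to real perturbations can be obtained from a learned set that is only approximately correct?*

We give a sharp answer when approximation is measured in Hausdorff distance, at both $x$ and $x'$. The idea is to keep the learned set and discard the learned prior. We treat the set as the input alphabet of a Gaussian channel and sample from the prior that transmits the most information. The resulting output distribution depends only on the set, and we prove that it changes little when the set does.

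For approximation error $\delta$, diameter $D$ and metric entropy $K$, noise of order $\min\{\sqrt{\delta D},\delta\sqrt K\}$ suffices. The first term improves on the order $D$ of pixel smoothing without any bound on the complexity of the set. The second does not depend on the diameter. We then prove that no rule of this kind can do better in the worst case, by constructing a set that splits into many copies of itself under a small displacement.

Finally, for perturbations that form equivalence classes, such as the lightings of one scene, we analyze a simple algorithm that alternates between adding noise and projecting onto the learned set. With a Lipschitz generator, it needs noise $\delta$ times a polynomial in the latent dimension, up to logarithms. With either method, worst-case error on real perturbations is at most four times the error under data augmentation, plus the probability that the learned sets are inaccurate.

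## 2 Background and related work

**Smoothing for semantic perturbations.** Randomized smoothing (Lecuyer et al., 2019; Cohen et al., 2019) extends to known transformations that compose, with separate treatment of interpolation errors (Fischer et al., 2020; Li et al., 2021). The need for a composition law is already explicit in those works. Closest to our goal is GSmooth (Hao et al., 2022), which fits a surrogate network and adds noise to a hidden layer. Its radius depends on the Jacobian of the part of the surrogate that fails to compose. Its transfer to the real transformation assumes approximation at each parameter value, with constants that again depend on Jacobians. Our first theorem needs neither derivatives nor a correspondence between real and learned parameters.

**Input-dependent noise.** Súkeník et al. (2022) showed that letting the noise depend on the input can invalidate the standard certificate. Randomized manifold smoothing (Niazi et al., 2026) learns a local covariance and holds it fixed at the reference input. Lyu et al. (2024) obtain sound adaptivity for $\ell_p$ threat models by composing Gaussian mechanisms. Our distributions are recomputed from the observed input, and the threat model is unknown. In learning theory, optimal rates are available for known perturbation sets (Hanneke & Shaeiri, 2026). Unknown sets have been studied through attack oracles (Montasser et al., 2021) and classes of candidates (Lechner et al., 2023).

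**Stable selection and channel capacity.** Lipschitz selection of a point from a convex set requires a constant that grows with dimension (Przesławski & Yost, 1989). We allow random selection followed by noise, for arbitrary compact sets. Capacity-achieving priors and their optimality condition are classical (Kemperman, 1974; Bernardo, 1979). Our continuity lemma is a dimension-free relative of estimates by Polyanskiy & Wu (2016), and uses the derivative formulas of Guo et al. (2005) and Palomar & Verdú (2006).

Several other ingredients have precedents. The penalty in our objective plays the role of the score in the exponential mechanism (McSherry & Talwar, 2007). The geometric levels in our lower bound were suggested by soft-max lower bounds (Epasto et al., 2020). Our algorithm resembles iterative private mean estimation (Biswas et al., 2020), and its analysis is related to stability bounds for maximizers of Gaussian processes (Block et al., 2024). To our knowledge, the Hausdorff stability bounds and their optimality are new.

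## 3 Real and learned perturbation sets

A *real threat model* is an unknown pseudometric $\rho$ on $\mathbb R^m$ with values in $[0,\infty]$. The real perturbations of severity at most $r$ are

$$\mathcal S_r(x)=\{x':\rho(x,x')\le r\},$$

and the adversary picks any point of $\mathcal S_\epsilon(x)$. Examples include $\ell_p$ distances and the angle of a rotation. In the *equivalence case*, $\rho$ is zero between versions of the same example and infinite otherwise. There $\epsilon=0$ already allows every perturbation.

A *learned model* consists of a compact latent set $\mathcal Z$, a generator $g(z,x)\in\mathbb R^m$ and a severity $\ell(z,x)\in[0,R]$, where $R>0$. Both maps are continuous in $z$. We write

$$\hat{\mathcal S}_r(x)=\{g(z,x):\ell(z,x)\le r\},\qquad \hat{\mathcal S}(x)=\hat{\mathcal S}_R(x),$$

$$A(x)=\{(g(z,x),\ell(z,x)):z\in\mathcal Z\}.$$

The latent balls of Wong & Kolter (2021) correspond to $\ell=\|z\|$. In the equivalence case we take $\ell=0$. Norms are Euclidean unless marked, logarithms are natural, $\xi$ is a standard Gaussian vector, and all maps are assumed measurable.

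### 3.1 Accuracy and stability

The following assumption has parameters $0<\delta\le D$ and $K\in[1,\infty]$. We write $d_H$ for Hausdorff distance.

**Assumption 1 (at an input $x$).** For all $0\le r\le R$, we have $d_H(\hat{\mathcal S}_r(x),\mathcal S_r(x))\le\delta$. The set $\hat{\mathcal S}(x)$ has diameter at most $D$ and is covered by at most $e^K$ balls of radius $\delta$.

One direction of the Hausdorff bound is the necessary subset property of Wong & Kolter (2021), imposed on every real perturbation. The other says that generated points are close to real ones. This second direction does not follow from the CVAE objective, and Appendix A.4 shows how it can be relaxed.

We next describe the defenses under consideration.

**Definition 1.** A *smoothing rule with noise $\sigma>0$* uses $x$, $g(\cdot,x)$ and $\ell(\cdot,x)$ to draw a random center $a$ within distance $\delta$ of $\hat{\mathcal S}(x)$. It outputs $a+\sigma\xi$ with $\xi$ independent of $a$. We write $Q_x$ for the output distribution. For a base classifier $h$, the smoothed classifier is $\bar h(x)=\arg\max_y Q_x(h=y)$.

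Sampling a latent prior on $\mathcal Z$ and adding pixel noise is one such rule. To certify anything, a rule must treat an input and its real perturbations alike.

**Definition 2.** A rule is *$\alpha$-stable* for parameters $(\delta,D,K,\epsilon,R)$ if $\mathrm{TV}(Q_x,Q_{x'})\le\alpha$ whenever $\rho(x,x')\le\epsilon$ and Assumption 1 holds at $x$ and $x'$. This is required in every dimension, for every real threat model and every learned model.

For a stable rule, a vote above $\frac12+\alpha$ at $x$ fixes the prediction at all such $x'$. Conversely, if $\mathrm{TV}(Q_x,Q_{x'})>0.9$, then some base classifier gives one label over $90\%$ of the vote at $x$ and under $10\%$ at $x'$.

## 4 Capacity-achieving priors for smoothing

For a distribution $\mu$ of pairs $(a,\ell)$, let $Q_\mu$ be the law of $a+\sigma\xi$, and let $I(\mu)$ be the mutual information between $a$ and $a+\sigma\xi$. *Capacity smoothing* with penalty $\lambda$ draws its center from

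$$\mu_x\in\arg\max_{\mu\text{ on }A(x)}F(\mu),\qquad F(\mu)=I(\mu)-\lambda\,\mathbb E_\mu[\ell].\tag{1}$$

The first term spreads the prior over distinguishable perturbations, and the second keeps them mild. A maximizer exists, and all maximizers give the same $Q_x$ (Lemma 2). In the equivalence case the penalty vanishes and the maximum is the channel capacity $\mathrm{Cap}(\hat{\mathcal S}(x))$.

### 4.1 The optimal noise level

We state the results here and prove them in Appendix A. They are governed by

$$\kappa=\min\{K,\ D/\delta\},\qquad\text{so that}\qquad \delta\sqrt\kappa=\min\{\delta\sqrt K,\ \sqrt{\delta D}\}.$$

Our first theorem shows that capacity smoothing turns accuracy of the learned sets into a certificate for the real ones.

**Theorem 1.** Let $0<\alpha<1$ and $\Lambda=\kappa+\log(3/\alpha)$. Suppose that

$$\sigma\ge\frac{10\,\delta\sqrt\kappa}{\alpha^2},\qquad R\ge\frac{20\,\epsilon\Lambda}{\alpha^2}.$$

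Then capacity smoothing with $\lambda=2\Lambda/(R-\epsilon)$ is $\alpha$-stable.

In the equivalence case the condition on $R$ is empty, and the certificate covers every member of the class at which Assumption 1 holds. Our second theorem shows that both conditions have the right order for fixed $\alpha$.

**Theorem 2.** For every $0<\alpha<1$ there are $c,\kappa_0>0$ such that every $\alpha$-stable rule with $\kappa\ge\kappa_0$ satisfies the following.

1. $\sigma\ge c\,\delta\sqrt\kappa$. This holds already in the equivalence case.
2. $R\ge c\,\epsilon\kappa'$, provided that $\kappa'=\min\{K,D^2/\sigma^2\}\ge\kappa_0$.

At the smallest noise allowed by Theorem 1 we have $\kappa'\ge\alpha^4\kappa/100$, so the two bounds are attained simultaneously up to constants.

### 4.2 Smoothing by projection

We do not know how to solve (1) in time polynomial in $K$. In the equivalence case there is a simpler rule, which only projects onto the learned set. This is the optimization problem that Wong & Kolter (2021) use to measure approximation error. We treat its approximate global solution as an oracle.

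**Algorithm 1.** Given $x$, a noise level $\sigma$, and a common bound $M$ on the norms of generated images:

1. Set $s_t=\sigma\,2^{(3/2)^{T-t}-1}$ for $0\le t\le T$, where $T\ge1$ is the least integer that makes $s_0\ge M$.
2. Draw $w_0\sim\mathcal N(0,s_0^2I)$.
3. For $t=0,\dots,T-1$, find $a_{t+1}\in\hat{\mathcal S}(x)$ with
$$\|w_t-a_{t+1}\|^2\le\min_z\|w_t-g(z,x)\|^2+\delta s_t,$$
and draw $w_{t+1}\sim\mathcal N(a_{t+1},s_{t+1}^2I)$.
4. Return $w_T$.

Since $s_T=\sigma$, this is a smoothing rule with noise $\sigma$. It makes $T=O(\log\log(4+M/\sigma))$ oracle calls.

**Theorem 3.** In the equivalence case, let $\mathcal Z$ be the unit ball of $\mathbb R^k$ and let $\rho(x,x')=0$. Suppose that $g(\cdot,x)$ and $g(\cdot,x')$ are $L$-Lipschitz with $L\ge\delta$, and that both learned sets are within Hausdorff distance $\delta$ of the real class. Put $K=k\log(1+2L/\delta)$. For an absolute constant $C$ and any $0<\alpha<1$, Algorithm 1 has $\mathrm{TV}(Q_x,Q_{x'})\le\alpha$ whenever

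$$\sigma\ge C\,\delta K^{3/2}/\alpha^2.$$

If the learned sets are convex, $\sigma\ge C\,\delta\sqrt K/\alpha^2$ suffices.

## 5 Consequences for robust training

Stability reduces worst-case robust learning to ordinary learning on augmented data.

**Corollary 1.** Use the rule of Theorem 1 or Theorem 3 with $\alpha=1/4$. Let $(x,y)$ have any distribution, and let $\eta$ bound the probability that the theorem's assumptions on the learned model fail at some point of $\mathcal S_\epsilon(x)$. For every base classifier $h$,

$$\Pr\big[\exists x'\in\mathcal S_\epsilon(x):\bar h(x')\ne y\big]\le\eta+4\Pr_{(x,y),\,w\sim Q_x}[h(w)\ne y].$$

*Proof.* If the assumptions hold on $\mathcal S_\epsilon(x)$ and $Q_x(h\ne y)<1/4$, then $Q_{x'}(h\ne y)<1/2$ throughout that set. Apply Markov's inequality to $Q_x(h\ne y)$. ∎

The left side concerns the unknown real threat model. The last term is a standard classification error, which can be minimized and estimated from one augmented sample per example, without attacking $h$. Each sample is a real perturbation of severity at most $R$, up to error $\delta$, plus noise of level $\sigma$. The bound is therefore useful when labels remain predictable under these changes.

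## 6 Conclusion

A learned perturbation set that is accurate in Hausdorff distance supports a certificate against real perturbations, however the generator parameterizes or weights it. Among smoothing rules, the optimal worst-case noise has order $\min\{\sqrt{\delta D},\delta\sqrt K\}$. Our results assume accuracy at perturbed inputs and do not show that a particular training method achieves it. We have not optimized constants or run experiments. It remains open whether polynomially many projections can attain the optimal noise for nonconvex sets.

## References

- J. Bernardo. Reference posterior distributions for Bayesian inference. *J. Royal Statistical Society B*, 1979.
- S. Biswas, Y. Dong, G. Kamath, J. Ullman. CoinPress: Practical private mean and covariance estimation. *NeurIPS*, 2020.
- A. Block, M. Bun, R. Desai, A. Shetty, Z. S. Wu. Oracle-efficient differentially private learning with public data. *NeurIPS*, 2024.
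- J. Cohen, E. Rosenfeld, J. Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.
- A. Epasto, M. Mahdian, V. Mirrokni, M. Zampetakis. Optimal approximation-smoothness tradeoffs for soft-max functions. *NeurIPS*, 2020.
- M. Fischer, M. Baader, M. Vechev. Certified defense to image transformations via randomized smoothing. *NeurIPS*, 2020.
- D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Information Theory*, 2005.
- S. Hanneke, A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.
- Z. Hao, C. Ying, Y. Dong, H. Su, J. Song, J. Zhu. GSmooth: Certified robustness against semantic transformations via generalized randomized smoothing. *ICML*, 2022.
- J. Kemperman. On the Shannon capacity of an arbitrary channel. *Indagationes Mathematicae*, 1974.
- T. Lechner, V. Pathak, R. Urner. Adversarially robust learning with uncertain perturbation sets. *NeurIPS*, 2023.
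- M. Lecuyer, V. Atlidakis, R. Geambasu, D. Hsu, S. Jana. Certified robustness to adversarial examples with differential privacy. *IEEE S&P*, 2019.
- L. Li et al. TSS: Transformation-specific smoothing for robustness certification. *CCS*, 2021.
- S. Lyu, S. Shaikh, F. Shpilevskiy, E. Shelhamer, M. Lécuyer. Adaptive randomized smoothing: Certified adversarial robustness for multi-step defences. *NeurIPS*, 2024.
- F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- O. Montasser, S. Hanneke, N. Srebro. Adversarially robust learning with unknown perturbation sets. *COLT*, 2021.
- D. Niazi, A. Anani, B. Schiele, J. Fischer. Randomized manifold smoothing for formal robustness to semantic perturbations. arXiv:2611.36126, 2026.
- D. Palomar, S. Verdú. Gradient of mutual information in linear vector Gaussian channels. *IEEE Trans. Information Theory*, 2006.
- Y. Polyanskiy, Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Information Theory*, 2016.
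- K. Przesławski, D. Yost. Continuity properties of selectors and Michael's theorem. *Michigan Mathematical Journal*, 1989.
- P. Súkeník, A. Kuvshinov, S. Günnemann. Intriguing properties of input-dependent randomized smoothing. *ICML*, 2022.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- E. Wong, J. Z. Kolter. Learning perturbation sets for robust machine learning. *ICLR*, 2021. arXiv:2007.08450.

## A Theoretical results

We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and its consequence

$$\mathrm{TV}\big(\mathcal N(a,\sigma^2I),\mathcal N(b,\sigma^2I)\big)\le\frac{\|a-b\|}{2\sigma}.\tag{2}$$

### A.1 Proof of Theorem 1

The proof rests on three lemmas. The first says that moving the centers slightly changes the information slightly, with no dependence on dimension. We write $I(a)$ for the mutual information between $a$ and $a+\sigma\xi$.

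**Lemma 1.** If $a,b$ are bounded random vectors with $\mathbb E\|a-b\|^2\le d^2$, then

$$\big|\sqrt{2I(a)}-\sqrt{2I(b)}\big|\le d/\sigma.$$

*Proof.* Rescale so that $\sigma=1$. Put $v=b-a$, $a_t=a+tv$, $Y_t=a_t+\xi$ and $J(t)=I(a_t)$. With $\mathbb E'$ averaging over an independent copy $(a',v')$,

$$J(t)=-\mathbb E\log\mathbb E'\exp\Big(\tfrac12\|\xi\|^2-\tfrac12\|a_t+\xi-a_t'\|^2\Big).$$

The derivative of the exponent is bounded by a constant times $1+\|\xi\|$, so we may differentiate under both expectations. This gives

$$J'(t)=\mathbb E\langle v-v'',\,Y_t-a_t''\rangle,$$

where $(a'',v'')$ is drawn from the posterior given $Y_t$, conditionally independently of $(a,v)$. The triple $(a'',v'',Y_t)$ has the same law as $(a,v,Y_t)$. Hence $\mathbb E\langle v'',Y_t-a''_t\rangle=\mathbb E\langle v,\xi\rangle=0$, and

$$J'(t)=\mathbb E\big\langle v,\ a_t-\mathbb E[a_t\mid Y_t]\big\rangle.$$

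Let $\mathrm{mmse}(\gamma)$ be the minimum mean squared error in estimating $a_t$ from $\sqrt\gamma\,a_t+\xi$. It is nonincreasing in $\gamma$, and the identity of Guo et al. (2005) states that $J(t)=\frac12\int_0^1\mathrm{mmse}(\gamma)\,d\gamma$. Thus $\mathrm{mmse}(1)\le2J(t)$, and Cauchy–Schwarz gives $|J'(t)|\le d\sqrt{2J(t)}$. It follows that $\sqrt{2J(t)+\zeta}$ is $d$-Lipschitz for every $\zeta>0$. Let $\zeta\to0$. ∎

The second lemma is the classical optimality condition for capacity. It shows that a nearly optimal prior has nearly the optimal output distribution.

**Lemma 2.** On a nonempty compact set $A\subset\mathbb R^m\times[0,R]$, the functional $F$ has a maximizer $\mu$. For every distribution $\nu$ on $A$,

$$\mathrm{KL}(Q_\nu\|Q_\mu)\le F(\mu)-F(\nu).$$

*Proof.* The distributions on $A$ are compact in the Wasserstein-2 metric, and $F$ is continuous by Lemma 1. This gives existence. For $\mu_t=(1-t)\mu+t\nu$, the chain rule applied to the mixture indicator gives

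$$I(\mu_t)=(1-t)I(\mu)+tI(\nu)+(1-t)\mathrm{KL}(Q_\mu\|Q_{\mu_t})+t\,\mathrm{KL}(Q_\nu\|Q_{\mu_t}).\tag{3}$$

Since $F(\mu_t)\le F(\mu)$, we obtain $\mathrm{KL}(Q_\nu\|Q_{\mu_t})\le F(\mu)-F(\nu)$ for $t>0$. Let $t\to0$ and use lower semicontinuity of KL divergence. ∎

Write $F^*(A)$ for the maximum and $Q^A$ for the optimal output distribution. The third lemma will let us ignore points near the largest severity.

**Lemma 3.** For nonempty compact $A_0,A_1$, we have $e^{F^*(A_0\cup A_1)}\le e^{F^*(A_0)}+e^{F^*(A_1)}$.

*Proof.* A distribution on the union is a mixture of distributions on $A_0$ and $A_1$, with some weights $1-t$ and $t$. In (3), the two KL terms add up to the information about the mixture indicator, which is at most the binary entropy $H(t)$. So its value is at most $H(t)+(1-t)F^*(A_0)+tF^*(A_1)$. The maximum of this over $t$ is $\log(e^{F^*(A_0)}+e^{F^*(A_1)})$. ∎

*Proof of Theorem 1.* We move an optimal prior from one learned set to the other and show that it remains nearly optimal. Let $A=A(x)$ and $B=A(x')$. By symmetry we may assume $F^*(A)\ge F^*(B)$.

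**Information is bounded.** Every distribution $\mu$ on $A$ or on $B$ satisfies

$$\sqrt{2I(\mu)}\le2\sqrt\kappa.\tag{4}$$

If $\kappa=K$, round the center to the nearest point of a $\delta$-cover. The rounded center has entropy at most $K$, so Lemma 1 gives $\sqrt{2I(\mu)}\le\sqrt{2K}+\delta/\sigma\le2\sqrt K$. If $\kappa=D/\delta$, compare with a constant center to get $\sqrt{2I(\mu)}\le D/\sigma\le\sqrt\kappa$.

**High severities are negligible.** Let $A_0$ and $A_1$ be the parts of $A$ with $\ell\le R-\epsilon$ and $\ell\ge R-\epsilon$. Assumption 1 at $r=0$ provides a point of severity zero, so $F^*(A_0)\ge0$. If $A_1$ is nonempty, (4) gives

$$F^*(A_1)\le2\kappa-\lambda(R-\epsilon)=\log(\alpha^2/9).$$

In either case, Lemmas 2 and 3 give

$$\mathrm{KL}(Q^{A_0}\|Q^A)\le F^*(A)-F^*(A_0)\le\alpha^2/9.\tag{5}$$

**The remaining prior can be moved.** Let $(a,\ell)\in A_0$. Then $a$ is within $\delta$ of $\mathcal S_\ell(x)$. By the triangle inequality for $\rho$, this set lies in $\mathcal S_{\ell+\epsilon}(x')$, which is within $\delta$ of $\hat{\mathcal S}_{\ell+\epsilon}(x')$. By compactness there is $(b,\ell')\in B$ with

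$$\|a-b\|\le2\delta,\qquad\ell'\le\ell+\epsilon.$$

The lexicographically first such point is a measurable choice. Push an optimal prior $\mu$ on $A_0$ through this map to obtain $\nu$ on $B$. By (2),

$$\mathrm{TV}(Q^{A_0},Q_\nu)\le\delta/\sigma\le\alpha/10.\tag{6}$$

Lemma 1 and (4) give

$$|I(\mu)-I(\nu)|\le\frac12\cdot\frac{2\delta}{\sigma}\cdot4\sqrt\kappa\le\frac{2\alpha^2}5.$$

Also $R-\epsilon\ge19\epsilon\Lambda/\alpha^2$, so $\lambda\epsilon\le2\alpha^2/19$. Using Lemma 2 on $B$, then $F^*(B)\le F^*(A)$ and (5), we get

$$\mathrm{KL}(Q_\nu\|Q^B)\le F^*(A)-F(\nu)\le\Big(\frac19+\frac25+\frac2{19}\Big)\alpha^2<0.62\,\alpha^2.\tag{7}$$

Combining (5), (6) and (7) with Pinsker's inequality,

$$\mathrm{TV}(Q^A,Q^B)\le\big(1/\sqrt{18}+0.1+\sqrt{0.31}\big)\alpha<\alpha.\qquad∎$$

### A.2 Proof of Theorem 2

Both lower bounds use finite learned sets. We first show that on such instances a rule may be assumed to respect symmetries.

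**Lemma 4.** Fix a dimension and a bound $N$ on the sizes of the sets $A(x)$. If an $\alpha$-stable rule exists, then there is one for these instances that depends only on $(x,A(x))$ and commutes with permutations of coordinates.

*Proof.* Take $\mathcal Z=\{1,\dots,N\}$. Parameterize $A(x)$ by a uniformly random surjection from $\mathcal Z$, apply a uniformly random coordinate permutation, run the given rule, and undo the permutation. To compare $x\ne x'$, use independent surjections and the same permutation. Every outcome is a valid instance, so the two output laws are within $\alpha$. Averaging preserves this bound by convexity of total variation. ∎

The next lemma is the main construction. The *support* of a set is the collection of coordinates on which some member is nonzero. A *copy* of a set is its image under a coordinate permutation.

**Lemma 5.** Let $q,T\ge2$ be integers and $\tau>0$. There is a set $P$ with at most $2q^{2T}$ points and support of size at most $4q^{2T}$ such that:

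1. every point of $P$ is nonnegative, has norm $\tau$, and has a coordinate at least $\tau/\sqrt2$;
2. $P$ is within Hausdorff distance $\pi\tau/(2T)$ of a union of $q$ copies of $P$ with pairwise disjoint supports.

*Proof.* Let $\theta_j=j\pi/(2T)$. A *cluster of level $j$* is a set

$$\{\tau(\cos\theta_j\,e_u+\sin\theta_j\,e_v):v\in V\},\qquad|V|=q^T,\quad u\notin V.$$

A cluster of level $0$ is a single point. A cluster of level $T$ is a union of $q^T$ clusters of level $0$. Let $P$ consist of $q^{T-j}$ clusters of level $j$ for each $0\le j<T$, all with disjoint supports. There are at most $2q^T$ clusters, which gives the size bounds. Property 1 is immediate.

Now raise the level of every cluster by one, using fresh coordinates for the sets $V$ of the clusters of level $0$. Each cluster moves by at most $\pi\tau/(2T)$ in Hausdorff distance. For $1\le j<T$, there are now $q^{T-j+1}$ clusters of level $j$. The $q$ clusters that reach level $T$ become $q^{T+1}$ clusters of level $0$. Every count has been multiplied by $q$, so the result is a union of $q$ copies of $P$ with disjoint supports. ∎

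*Proof of Theorem 2.* Fix an integer $n$ with $1-4/n>\alpha$, and use the rule from Lemma 4. In both constructions, each input that is not mentioned is at infinite $\rho$-distance from all others and has $A(x)=\{(x,0)\}$.

**Part 1.** Take $q=(n-1)^2$ and $\tau=\delta T/4$ in Lemma 5. Let $U$ be a union of copies $P_1,\dots,P_n$ with disjoint supports. To form $V$, replace $P_1$ by the $q$ copies from the lemma, avoiding the supports of $P_2,\dots,P_n$. Then translate the whole set by $\delta/2$ along one further coordinate. The sets $U$ and $V$ are disjoint, and $d_H(U,V)\le\pi\delta/8+\delta/2<\delta$.

The dimension $m$ and the sizes of $U,V$ are at most $e^{C_nT}$ for a constant $C_n\ge1$. Choose $T=\lfloor\kappa/C_n\rfloor$, which is at least $40$ if $\kappa_0$ is large. Both sets then have at most $e^K$ points and diameter at most $2\tau\le D$.

Let $U\cup V$ be one real equivalence class. Let the learned set be $U$ at inputs in $U$ and $V$ at inputs in $V$, with severity zero. Assumption 1 holds everywhere. Let $\bar Q_U$ and $\bar Q_V$ be the averages of $Q_x$ over $x\in U$ and $x\in V$. Stability and convexity give $\mathrm{TV}(\bar Q_U,\bar Q_V)\le\alpha$.

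Within either set, the copies have disjoint $\delta$-neighborhoods, and any two copies are exchanged by a coordinate permutation that preserves the set. The averaged center is therefore equally likely to lie near each copy. It lies near one of the copies coming from $P_2,\dots,P_n$ with probability

$$1-\frac1n\ \text{ for }U,\qquad\frac{n-1}{n-1+q}=\frac1n\ \text{ for }V.$$

Small noise cannot hide this difference. A center has a coordinate at least $\tau/\sqrt2-\delta$ in the support of its copy, and all coordinates outside that support are at most $3\delta/2$. Since $\tau\ge10\delta$, the gap is at least $\tau/3$. The largest coordinate of the output thus lies in that support unless $\sigma\|\xi\|_\infty\ge\tau/6$. This has probability at most

$$2m\exp\Big(-\frac{\tau^2}{72\sigma^2}\Big)\le2\exp\Big(C_nT-\frac{\delta^2T^2}{1152\,\sigma^2}\Big).$$

Since $\kappa\le2C_nT$, the probability is at most $1/n$ when $\sigma<c\delta\sqrt\kappa$ and $c$ is small. Consider the event that the largest coordinate lies in the support of $P_2\cup\dots\cup P_n$. It has probability at least $1-2/n$ under $\bar Q_U$ and at most $2/n$ under $\bar Q_V$, which contradicts stability.

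**Part 2.** This is a standard expansion argument. Suppose $R<c\epsilon\kappa'$ and put $T=\lfloor R/\epsilon\rfloor$. Take adjacent vertices $x,x'$ of the $n$-regular tree, and keep all vertices within graph distance $T$ of either. Embed vertex $u$ as $(D/\sqrt2)e_u$. Let $\rho$ be $\epsilon$ times graph distance, and set

$$A(u)=\{(v,\rho(u,v)):\rho(u,v)\le R\}.$$

There are $m\le2n^{T+1}$ vertices. For small $c$ and large $\kappa_0$, we have $\log m\le\kappa'/100$ and $\delta\le D/20$. Assumption 1 then holds everywhere.

By Lemma 4, the center drawn at $x$ is equally likely to lie near any two vertices at the same distance from $x$. At each distance up to $T$, at most a fraction $1/n$ of the vertices are on the side of the edge containing $x'$. So the center crosses the edge with probability at most $1/n$. The same holds from $x'$.

The largest coordinate of the output identifies the vertex unless $\sigma\|\xi\|_\infty\ge D/4$. This has probability at most $2me^{-\kappa'/32}\le1/n$ for large $\kappa_0$. Hence $\mathrm{TV}(Q_x,Q_{x'})\ge1-4/n>\alpha$, a contradiction. ∎

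### A.3 Proof of Theorem 3

Let $U=\hat{\mathcal S}(x)$, $V=\hat{\mathcal S}(x')$ and $W=U\cup V$, so that $d_H(U,V)\le2\delta$. Here $C$ denotes absolute constants that may change between lines. We first bound the correlation of the noise with all differences of generated points.

**Lemma 6.** There is $Z=Z(\xi)\ge0$ with $\mathbb EZ^2\le CK$ such that, for all $u,v\in W$,

$$\langle\xi,u-v\rangle\le Z\max\{\|u-v\|,\delta\}.$$

*Proof.* Let $E=\{(u-v)/\max\{\|u-v\|,\delta\}:u,v\in W\}$ and $Z=\sup_{e\in E}\langle\xi,e\rangle$. The set $E$ contains zero and lies in the unit ball. The covering numbers of $W$ satisfy $N(W,r)\le2(1+2L/r)^k$, and the map $v\mapsto v/\max\{\|v\|,\delta\}$ is $1/\delta$-Lipschitz. Since $K\ge k$, for $0<r\le1$ we get

$$\log N(E,r)\le2\log N(W,\delta r/2)\le CK\log(2/r).$$

Dudley's inequality (Vershynin, 2018, Chapter 8) gives $\mathbb EZ\le C\int_0^1\sqrt{\log N(E,r)}\,dr\le C\sqrt K$. As $Z$ is $1$-Lipschitz in $\xi$, the Gaussian Poincaré inequality gives $\mathrm{Var}\,Z\le1$. ∎

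Projection onto a nonconvex set can jump. The next lemma shows that the projections of a noisy point onto two nearby sets are nevertheless close on average.

**Lemma 7.** Let $s\ge\delta$, let $p$ be a fixed point within distance $s$ of $U$, and put $w=p+s\xi$. Let $a\in U$ and $b\in V$ minimize squared distance to $w$ over their respective sets, up to additive error $\delta s$. Then

$$\mathbb E\|a-b\|\le C\sqrt{\delta s}\,K^{3/4}.$$

If $U$ is convex, $K^{3/4}$ can be replaced by $K^{1/4}$.

*Proof.* Translate and rescale so that $p=0$ and $s=1$. The error $\delta$ becomes $d=\delta/s\le1$. Define

$$G_\xi(u)=\langle\xi,u\rangle-\tfrac12\|u\|^2,\qquad\phi(\xi)=\max_{u\in W}G_\xi(u).$$

Then $\phi$ is convex, and $a,b$ maximize $G_\xi$ over $U,V$ up to error $d/2$. Fix $u_0\in U$ with $\|u_0\|\le1$. Lemma 6 gives

$$\langle\xi,u-u_0\rangle\le Z(\|u\|+1)\qquad(u\in W).\tag{8}$$

It also gives, for $u,v\in W$ with $\|u-v\|\le2d$,

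$$G_\xi(u)-G_\xi(v)\le2d\,(Z+\|u\|+1).\tag{9}$$

Let $u^*$ attain $\phi(\xi)$. From $G_\xi(u^*)\ge G_\xi(u_0)$ and (8), we get $\|u^*\|^2-1\le2Z(\|u^*\|+1)$, so $\|u^*\|\le2Z+1$. Both $U$ and $V$ have a point within $2d$ of $u^*$. By (9),

$$\min\{G_\xi(a),G_\xi(b)\}\ge\phi(\xi)-\Delta,\qquad\Delta=d\,(6Z+5).\tag{10}$$

If two near-maximizers were far apart, a little extra noise would raise the maximum substantially. To quantify this, let $\xi'$ be an independent standard Gaussian and $0<t\le1$. By (10),

$$\phi(\xi+t\xi')\ge\phi(\xi)-\Delta+t\max\{\langle\xi',a\rangle,\langle\xi',b\rangle\}.$$

The last maximum has mean $\|a-b\|/\sqrt{2\pi}$ over $\xi'$. With $\Psi(r)=\mathbb E\phi(r\xi)$, this yields

$$\frac{t}{\sqrt{2\pi}}\,\mathbb E\|a-b\|\le\mathbb E\Delta+\Psi(\sqrt{1+t^2})-\Psi(1).\tag{11}$$

Evaluating at $u_0$ gives $\Psi(1)\ge-\frac12$. Since $\mathbb E\langle\xi,u_0\rangle=0$, (8) gives $\Psi(2)\le\mathbb E[2Z^2+2Z]\le CK$. By convexity of $\Psi$,

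$$\Psi(\sqrt{1+t^2})-\Psi(1)\le(\sqrt{1+t^2}-1)\big(\Psi(2)-\Psi(1)\big)\le Ct^2K.$$

Thus (11) gives $\mathbb E\|a-b\|\le C(d\sqrt K/t+tK)$. Taking $t=\sqrt d\,K^{-1/4}$ and undoing the rescaling proves the first claim.

Now let $U$ be convex, and let $a^*$ maximize $G_\xi$ on $U$. Strong concavity gives

$$\|u-a^*\|^2\le2\big(G_\xi(a^*)-G_\xi(u)\big)\qquad(u\in U).$$

In particular $\|a-a^*\|\le\sqrt d$. From (8) and (10) we have $\|b\|^2\le1+2\Delta+2Z(\|b\|+1)$, so $\|b\|\le C(Z+1)$. Choose $b'\in U$ within $2d$ of $b$. Then (9) and (10) give $G_\xi(a^*)-G_\xi(b')\le Cd(Z+1)$. The triangle inequality through $a^*$ and $b'$ gives $\|a-b\|\le C\sqrt{d(Z+1)}$. Taking expectations proves the second claim. ∎

*Proof of Theorem 3.* The runs at $x$ and $x'$ are Markov chains with the same initial law. Couple them maximally at each step for as long as they agree. By (2),

$$\mathrm{TV}(Q_x,Q_{x'})\le\sum_{t=0}^{T-1}\frac{\mathbb E\|a(w_t)-b(w_t)\|}{2s_{t+1}},$$

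where $w_t$ follows the run at $x$, and $a(w_t),b(w_t)$ are the two oracle answers.

Given its center, $w_t$ satisfies the hypothesis of Lemma 7. For $t\ge1$ the center lies in $U$. For $t=0$ it is the origin, which is within $M\le s_0$ of $U$. Therefore

$$\mathrm{TV}(Q_x,Q_{x'})\le C\sqrt{\frac{\delta K^{3/2}}\sigma}\,\sum_{t=0}^{T-1}\frac{\sqrt{\sigma s_t}}{s_{t+1}}\le C\sqrt{\frac{\delta K^{3/2}}\sigma}\,\sum_{j\ge0}2^{\frac12-\frac14(3/2)^j}.$$

The series converges, which proves the theorem. For convex sets, the same calculation has $\sqrt K$ in place of $K^{3/2}$. ∎

### A.4 Discussion of theoretical results

**Overapproximation.** Wong & Kolter (2021) observe that the CVAE objective cannot exclude rare latent codes with arbitrarily bad outputs. In the equivalence case, capacity smoothing is affected by such outputs only through the capacity that they add.

**Proposition 1.** Let $\ell=0$, and let $\mathcal S$ be a compact real class with optimal output distribution $Q^{\mathcal S}$. Suppose that every point of $\mathcal S$ is within $\delta$ of $\hat{\mathcal S}(x)$, and that $\mathrm{Cap}(\hat{\mathcal S}(x))\le\mathrm{Cap}(\mathcal S)+\beta$. Then capacity smoothing satisfies

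$$\mathrm{TV}(Q_x,Q^{\mathcal S})\le\frac\delta{2\sigma}+\sqrt{\frac\beta2+\frac{\delta}{2\sigma}\sqrt{2\,\mathrm{Cap}(\mathcal S)}}.$$

*Proof.* Move an optimal prior on $\mathcal S$ by at most $\delta$ to a prior $\nu$ on $\hat{\mathcal S}(x)$. Lemma 1 gives $I(\nu)\ge\mathrm{Cap}(\mathcal S)-(\delta/\sigma)\sqrt{2\,\mathrm{Cap}(\mathcal S)}$. Apply Lemma 2, Pinsker's inequality and (2). ∎

For example, by Lemma 3, adding $N$ arbitrary points to a set of capacity $\Gamma$ raises its capacity by at most $Ne^{-\Gamma}$, however far away the points are.

**The need for global search.** The projections in Theorem 3 cannot in general be replaced by polynomially many forward passes. Let the real class be a segment with endpoints $p_\pm$ at distance $D$. For a unit vector $\theta\in\mathbb R^k$ and $x$ on the segment, put

$$g(z,x)=x+(2\langle\theta,z\rangle-1)_+(p_+-x)+(-2\langle\theta,z\rangle-1)_+(p_--x).$$

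Elsewhere put $g(z,x)=x$. On the unit latent ball, this generator is $2D$-Lipschitz in $z$ and produces the class exactly.

For uniformly random $\theta$, a fixed query has $|\langle\theta,z\rangle|\ge\frac12$ with probability at most $2e^{-k/8}$. A rule using $N$ forward passes therefore behaves as it would on the identity generator, except with probability $2Ne^{-k/8}$. On that generator, its center must be within $\delta$ of its input. Testing with the hyperplane that bisects the segment shows that, for some $\theta$,

$$\mathrm{TV}(Q_{p_+},Q_{p_-})\ge1-4Ne^{-k/8}-2\Phi\Big(-\frac{D/2-\delta}\sigma\Big),$$

where $\Phi$ is the standard normal distribution function. In particular, sampling a fixed latent prior can fail to be stable even when the learned set is exactly right.
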